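# Optimal Dimension-Free Rates for the Bootstrap Estimate in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient covariance that stochastic gradient descent (SGD) accumulates on its training set can be read as a bootstrap estimate of the corresponding population matrix. Lan, Liu and Schäfer (2025) support this reading with a limit theorem in fixed dimension. We determine the finite-sample error in arbitrary dimension. Suppose SGD makes $M$ passes over $N$ samples with batch size $B$ and learning rate $\eta$ on a $\beta$-smooth loss, and let $\lambda=\beta\eta M/B\le 1$. Let $R$ bound the gradient noise, and let $\sigma^2$ bound the expected top eigenvalue of the time-averaged population covariance. For convex and nearly convex losses, the worst-case expected Frobenius error is
$$\Theta\big(R^2/\sqrt N+\lambda\sigma R+\lambda^2R^2\big).$$
The best general stability inequalities give $\lambda R^2$ in place of the last two terms, which can be larger by the square root of the effective rank. We also prove bounds in the operator and trace norms, and a version for general smooth non-convex losses. The key step shows that, on average over time, a whole fraction of the training set can be resampled while the gradients stay within the bound for a single replacement.

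## 1 Introduction

### 1.1 Background

SGD draws samples from a training set that was itself drawn from a population. Lan et al. (2025) connect these two sources of randomness through the bootstrap. They bound the sensitivity of the SGD solution to its data by two sums along the trajectory, the first of which accumulates the population gradient covariance. Their main result, Theorem 1, states that this accumulated covariance and its training-set counterpart agree as $N\to\infty$. They also suggest that the required sample size depends on the number of leading eigendirections of the covariance.

That theorem fixes the dimension and gives no rate. When the dimension exceeds $N$, the difficulty is that the covariance is evaluated on the samples that produced the iterates. The strongest dimension-free tools we know for such dependence are stability inequalities for Hilbert-valued statistics (Lei, 2023; Fan and Lei, 2024; Nguyen-Cung and Nguyen, 2026). Applied to the time-averaged covariance of a smooth convex loss, they give a Frobenius error of order
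$$R^2/\sqrt N+\lambda R^2. \tag{1}$$
We show that the second term is not the right one for SGD, and we find the right one.

### 1.2 Our Contributions

Call $r=R^2/\sigma^2$ the effective rank.

- We prove finite-sample, dimension-free error bounds in the Frobenius, operator and trace norms (Theorem 1). They allow any batch size, any data-independent order, and non-convex losses. They also show that one empirical matrix estimates both sums in the bound of Lan et al.
- For convex and nearly convex losses, we determine the worst-case Frobenius error up to absolute constants, for every number of epochs (Theorem 2). The operator-norm bound is optimal up to a logarithm when $N\ge r^2$.
- We show that stability of the gradients under one replacement cannot by itself yield these rates (Proposition 1).

For convex losses and $\lambda\le1$, the comparison is as follows.

| | From (1) | This paper |
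|---|---|---|
| Frobenius error | $R^2/\sqrt N+\lambda R^2$ | $R^2/\sqrt N+\lambda\sigma R+\lambda^2R^2$, optimal |
| Worst-case Frobenius error is $O(R^2/\sqrt N)$ | if $\lambda\lesssim N^{-1/2}$ | if and only if $\lambda\lesssim\min\{\sqrt{r/N},N^{-1/4}\}$ |
| Worst-case operator error is $o(\sigma^2)$ | if $\lambda\ll1/r$, given $N\gg r^2$ | if and only if $\lambda\ll1/\sqrt r$, given $N\gg r^{3/2}$ |

For example, if $r=\sqrt N$ and $\lambda=N^{-1/4}$, then (1) gives $R^2N^{-1/4}$, while the true worst-case order is $R^2N^{-1/2}$.

### 1.3 Paper Outline

Section 2 defines the estimation problem. Section 3 states the upper bounds, and Section 4 establishes their optimality. Section 5 discusses earlier work, and Section 6 lists what remains open. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Losses and Gradient Noise

Let $S=(z_1,\dots,z_N)$, with $N\ge2$, be i.i.d. from a distribution $D$. For $\theta\in\mathbb R^d$, write $L(z;\theta)$ for the loss, $L(S;\theta)$ for its training average, and $L(D;\theta)$ for its population mean. The gradient noise is
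$$\xi(z;\theta)=\nabla L(z;\theta)-\nabla L(D;\theta).$$
For a vector or matrix $X$, put $J(X)=XX^\top$. Inside an expectation, an unindexed $z$ is a fresh sample from $D$.

### 2.2 Stochastic Gradient Descent

Training lasts $M\ge1$ epochs, that is, $T=MN/B$ steps. Each epoch partitions $[N]$ into batches of size $B$. Set $p_{ti}=1/B$ if $i$ belongs to batch $t$, and $p_{ti}=0$ otherwise. From a fixed $A_0$, the iterates are
$$A_t(S)=A_{t-1}(S)-\eta_t\sum_{i=1}^Np_{ti}\nabla L(z_i;A_{t-1}(S)),\qquad 0<\eta_t\le Q.$$
The batches are fixed in advance. If they are shuffled independently of $S$, our statements hold conditionally on the shuffling. Define
$$\tau=TQ,\qquad \lambda=\beta\tau/N=\beta QM/B,$$
where $\beta$ is the smoothness constant of Assumption 1 below.

### 2.3 Bootstrap Estimation

Fix weights $0\le w_t\le\eta_t/\tau$. The main case is $\eta_t=Q$ and $w_t=1/T$. Weights proportional to $\eta_t^2$ are also allowed. In every case,
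$$\sum_tw_t\le1,\qquad \sum_tw_tp_{ti}\le 1/N\quad\text{for all } i. \tag{2}$$
The accumulated population covariance and its bootstrap estimate are
$$\Sigma=\sum_{t=1}^Tw_t\,\mathbb E_zJ\big(\xi(z;A_{t-1}(S))\big),$$
$$\widehat\Sigma=\sum_{t=1}^T\frac{w_t}N\sum_{i=1}^NJ\big(\nabla L(z_i;A_{t-1}(S))-\nabla L(S;A_{t-1}(S))\big).$$
Both depend on $S$. We also consider the noise of the samples that SGD visits,
$$\Sigma^{\rm vis}=\sum_{t=1}^Tw_t\sum_{i=1}^Np_{ti}\,J\big(\xi(z_i;A_{t-1}(S))\big).$$

### 2.4 An Idealized Example

With $w_t=1/T$, Theorem 1 of Lan et al. (2025) asserts that $T(\Sigma-\widehat\Sigma)\to0$ almost surely. Its proof applies when $T$ stays fixed, or after division by $T$.

When $T=MN/B$, the division is necessary. Take $L(z;\theta)=z\theta$ with $z$ a random sign and $\eta_t=1/T$, so that the iterates stay bounded. Then $T(\Sigma-\widehat\Sigma)=(M/B)N\bar z^2$, where $\bar z$ is the sample mean. For fixed $M$ and $B$, this converges in law to $(M/B)\chi_1^2$. We therefore work with normalized weights.

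## 3 Theoretical Results

The error has two sources. Each sample moves the iterates and so alters its own gradient, and it also alters the gradients of the other samples. A general stability argument gives these two effects the same size. We show that the second is much smaller for SGD, and then use the quadratic form of the covariance to control the first.

### 3.1 Notations

The Frobenius, operator and trace norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$. An unmarked norm is Euclidean or Frobenius. We write $\operatorname{tail}_k(\Sigma)$ for the sum of all eigenvalues of $\Sigma$ except the $k$ largest. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

Let $(z_i')$ be an independent copy of $(z_i)$. The set $S^i$ is $S$ with $z_i$ replaced by $z_i'$. The set $S^{[s]}$ is obtained by making each such replacement independently with probability $s$.

### 3.2 Stability under Resampling

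**Assumption 1.** For every $z$, the function $L(z;\cdot)$ is differentiable with $\beta$-Lipschitz gradient, and $L(z;\cdot)+\frac\kappa2\|\cdot\|^2$ is convex, where $0\le\kappa\le\beta$. Moreover, $Q\le1/(8\beta)$.

Convex losses have $\kappa=0$. Every $\beta$-smooth loss is allowed with $\kappa=\beta$.

**Assumption 2.** The loss and its gradient are integrable at $A_0$, and $\|\xi(z;A_t(S))\|\le R$ for all $z$, $S$ and $t$.

We measure the variability of the algorithm by
$$\rho_i^2=\max_{t\le T}\mathbb E\|A_t(S)-A_t(S^i)\|^2 .$$
Throughout, $\varepsilon>0$ and $\sigma\in(0,R]$ are any numbers such that
$$\varepsilon^2\ge\frac{\beta^2}N\sum_{i=1}^N\rho_i^2,\qquad \varepsilon\ge\frac{\beta QR}B,\qquad \sigma^2\ge\mathbb E\|\Sigma\|_{\rm op}. \tag{3}$$
The argument of Hardt et al. (2016) supplies an explicit choice of $\varepsilon$.

**Lemma 1.** *Under Assumptions 1 and 2, $\beta\|A_t(S)-A_t(S^i)\|\le2\lambda R\exp(\kappa\tau)$ for all $t$ and $i$. Hence $\varepsilon=3\lambda R\exp(\kappa\tau)$ satisfies (3).*

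By smoothness, one replacement changes the gradient noise by $O(\varepsilon)$ in root mean square. For about $sN$ replacements, the Efron–Stein inequality gives $O(\varepsilon\sqrt{sN})$. Our key lemma removes the factor $\sqrt{sN}$.

**Lemma 2.** *Under Assumptions 1 and 2, let $s\in[0,1]$ satisfy $sR\le\varepsilon$ and $s\kappa N\le\beta$. Then*
$$\sum_{t=1}^Tw_t\,\mathbb E\big\|\xi(z;A_{t-1}(S))-\xi(z;A_{t-1}(S^{[s]}))\big\|^2\le176\,\varepsilon^2 .$$

For convex losses with $\lambda\le1$, we may thus resample about $\lambda N$ points at the price of one. The two trajectories can move far apart. However, whenever their gradients differ on a common sample, the update reduces the distance between them. The total reduction is limited by what the resampled points add, and we bound that amount by a generalization gap. The proof is in Appendix A.3.

### 3.3 Error of the Bootstrap Estimate

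**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varepsilon,\sigma$ satisfy (3). Put $r=R^2/\sigma^2$ and $\nu=R\varepsilon\sqrt{\kappa/\beta}$. Then, for every $1\le k\le d$,*
$$\mathbb E\|\widehat\Sigma-\Sigma\|_F\lesssim\frac{R^2}{\sqrt N}+\sigma\varepsilon+\varepsilon^2+\nu, \tag{4}$$
$$\mathbb E\|\widehat\Sigma-\Sigma\|_{\rm op}\lesssim\sigma R\sqrt{\frac{\log 2r}N}+\frac{R^2\log 2r}N+R\sqrt{\frac{R\varepsilon}N}+\sigma\varepsilon+\varepsilon^2+\nu, \tag{5}$$
$$\mathbb E\|\widehat\Sigma-\Sigma\|_1\lesssim\sqrt k\Big(\frac{R^2}{\sqrt N}+\nu\Big)+R\varepsilon+\mathbb E\operatorname{tail}_k(\Sigma). \tag{6}$$
*The same bounds hold with $\Sigma^{\rm vis}$ in place of $\widehat\Sigma$.*

The proof is in Appendix A.4. General stability inequalities multiply $\varepsilon$ by $R$. In (4), the multiplier is $\sigma+\varepsilon+R\sqrt{\kappa/\beta}$. It is never of larger order than $R$ in the nontrivial range $\varepsilon\le R$. It is much smaller when the effective rank is large, $\varepsilon\ll R$, and $\kappa\ll\beta$.

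Bound (6) makes precise the suggestion of Lan et al. about leading eigendirections. For a convex loss, the trace-norm error is $o(R^2)$ whenever $\mathbb E\operatorname{tail}_k(\Sigma)=o(R^2)$, $N\gg k$ and $\lambda\to0$. The leading eigenspace may depend on the data, and the condition on $\lambda$ does not involve $k$.

Almost sure convergence also follows in the regime $TQ=O(1)$ that they consider. Fix $\beta$, $R$ and an upper bound on $\tau$, and allow any $\kappa\le\beta$. Lemma 1 and (4) give an expected error of $O(N^{-1/2})$. By Lemma 1, one replacement changes $\|\widehat\Sigma-\Sigma\|_F$ by $O(1/N)$. McDiarmid's inequality and the Borel–Cantelli lemma then give $\|\widehat\Sigma-\Sigma\|_F=O(\sqrt{\log N/N})$ almost surely, however fast $d$ grows.

### 3.4 Both Components of the Variability Bound

Take $B=1$, $\eta_t=\eta$ and $w_t=1/T$. Suppose the loss is twice differentiable, and let $H=\nabla^2L(S;A_T(S))$. The two components in Lemma 2 of Lan et al. are then $MT\eta^2\operatorname{Tr}(H\Sigma)$ and $MT\eta^2\operatorname{Tr}(H\Sigma^{\rm vis})$. Their theorem addresses only the first. Since
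$$\big|\operatorname{Tr}\big(H(\Sigma+\Sigma^{\rm vis}-2\widehat\Sigma)\big)\big|\le2\beta\|\widehat\Sigma-\Sigma\|_1+\beta\|\Sigma^{\rm vis}-\Sigma\|_1,$$
bound (6) shows that $\widehat\Sigma$ estimates both, even though $H$ depends on $S$.

## 4 Optimality

### 4.1 The Worst-Case Error

Fix $N,B,M$, the batches, a constant learning rate $\eta=Q\le1/(8\beta)$, the weights $w_t=1/T$, and $0<\sigma\le R$. Let $\mathcal P$ contain all problems $(d,D,L,A_0)$ that satisfy Assumptions 1 and 2 with $\kappa\tau\le1$ and have $\mathbb E\|\Sigma\|_{\rm op}\le\sigma^2$. We call losses with $\kappa\tau\le 1$ nearly convex.

**Theorem 2.** *Put $\bar\lambda=\min\{\lambda,1\}$ and $\Psi=\bar\lambda\sigma R+\bar\lambda^2R^2$. Then*
$$\sup_{\mathcal P}\mathbb E\|\widehat\Sigma-\Sigma\|_F\asymp\frac{R^2}{\sqrt N}+\Psi,$$
*and*
$$\frac{\sigma R}{\sqrt N}+\frac{R^2}N+\Psi\ \lesssim\ \sup_{\mathcal P}\mathbb E\|\widehat\Sigma-\Sigma\|_{\rm op}\ \lesssim\ \sigma R\sqrt{\frac{\log2r}N}+\frac{R^2\log2r}N+\Psi+R^2\sqrt{\frac{\bar\lambda}N}.$$
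*The lower bounds already hold for convex losses.*

The last term is dominated by the others if $\bar\lambda\le1/r$ or $\bar\lambda\ge r/N$. One of these always holds when $N\ge r^2$. In general, the term is at most $\bar\lambda\sigma R+\sigma^2r^{3/2}/N$. Hence, for $N\gg r^{3/2}$, the worst-case operator error is $o(\sigma^2)$ exactly when
$$M\ll\frac{B}{\eta\beta\sqrt r}.$$

### 4.2 Stability Alone Is Insufficient

The next example is an abstract feature map and does not come from SGD. It shows that a proof of (4) for $\kappa=0$ must use more than stability of the gradient noise under one replacement.

**Proposition 1.** *For arbitrarily large $r=R^2/\sigma^2$, there are $N$, $D$, $\varepsilon$ and a vector-valued map $\phi(z;S)$ that always satisfies*
$$\mathbb E_z\phi=0,\qquad\|\phi\|\le R,\qquad\|\mathbb E_zJ(\phi)\|_{\rm op}\le\sigma^2,\qquad\|\phi(z;S)-\phi(z;S^i)\|\le\varepsilon,$$
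*and for which*
$$\mathbb E\Big\|\frac1N\sum_iJ(\phi(z_i;S))-\mathbb E_zJ(\phi(z;S))\Big\|_F\gtrsim r^{1/4}\Big(\frac{R^2}{\sqrt N}+\sigma\varepsilon+\varepsilon^2\Big).$$

## 5 Related Work

**Covariance estimation perspective.** Lan et al. (2025) derive their theorem from a uniform law of large numbers. Quantitative uniform convergence, as developed for gradients and Hessians by Mei et al. (2018), depends on the dimension. It can be preferable to our bounds when $d$ is small, and our lower bounds use large $d$. Chen et al. (2020) estimate the limiting covariance of averaged one-pass SGD. Li and Giessing (2026) estimate the covariance of an empirical gradient flow uniformly in time, assuming that the population flow converges exponentially. Their targets differ from ours, and we do not assume convergence of the iterates.

**Algorithmic stability perspective.** The replacement argument goes back to Bousquet and Elisseeff (2002). Hardt et al. (2016) use co-coercivity to show that convex SGD steps do not expand distances. Lemma 2 keeps the negative term that their argument discards. Mean-square stability of the iterates was studied by Lei and Ying (2020), and stability under small negative curvature by Richards and Kuzborskij (2021).

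Sums of conditionally centered terms are treated by Feldman and Vondrák (2018), Bousquet et al. (2020), Lei (2023), and Nguyen-Cung and Nguyen (2026). Our inequality (9) is a version of their second-moment bounds, and the separation of an independent sum from a dependent remainder also follows this line. The last of these works gives optimal tail bounds for general stable Hilbert-valued statistics. Our gain over it comes from the SGD dynamics and the quadratic structure of the statistic.

**Resampling perspective.** Averaging over resampled data sets is known to create stability (Soloff et al., 2024; Barber and Samworth, 2026). We use this idea inside the proof and leave the algorithm unchanged. Lemma 2 shows that the averaging costs little. In the lower bounds, giving each sample its own coordinate is a familiar device (see Shalev-Shwartz et al., 2010), and Proposition 1 uses the polynomial designs of Nisan and Wigderson (1994).

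## 6 Conclusion

For smooth convex and nearly convex losses, the worst-case Frobenius error of the bootstrap estimate has order $R^2/\sqrt N+\bar\lambda\sigma R+\bar\lambda^2R^2$. This identifies how many epochs the estimate tolerates in arbitrary dimension.

Several questions remain. We do not know whether the term $\nu$ is necessary for SGD when $\kappa\tau\gg1$. For $\kappa\asymp\beta$, bound (4) has the same order as a general stability bound. Our operator-norm bounds leave a gap when $1/r\ll\bar\lambda\ll r/N$, and we do not claim that (6) is optimal. Finally, the optimal rates are proved in expectation, and tail bounds at the same scale are open.

## A Proofs

We repeatedly use that $\xi(z;\cdot)$ is $2\beta$-Lipschitz. Assumptions 1 and 2 also bound the iterates by a deterministic constant, so all expectations below are finite.

### A.1 Proof of Lemma 1

Let $f$ be the average loss on a batch and $g=f+\frac\kappa2\|\cdot\|^2$. Then $g$ is convex and $2\beta$-smooth. A gradient step on such a function, with step size at most $1/\beta$, is non-expansive (Hardt et al., 2016). Since
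$$\theta-\eta_t\nabla f(\theta)=(1+\eta_t\kappa)\Big(\theta-\frac{\eta_t}{1+\eta_t\kappa}\nabla g(\theta)\Big),$$
the update is $(1+\eta_t\kappa)$-Lipschitz. At an iterate, the gradients of two samples differ by at most $2R$. Therefore
$$\|A_t(S)-A_t(S^i)\|\le(1+\eta_t\kappa)\|A_{t-1}(S)-A_{t-1}(S^i)\|+2R\eta_tp_{ti}.$$
Iterate this inequality, using $\sum_t\eta_t\le\tau$ and $\sum_t\eta_tp_{ti}\le\tau/N$. The second condition in (3) holds because $\beta Q/B\le\lambda$. ∎

### A.2 Inequalities on Product Spaces

Let $f(S)$ be square integrable with values in a Euclidean space. Let $\mathbb E_i$ integrate out $z_i$, and put $P_sf(S)=\mathbb E[f(S^{[s]})\mid S]$. The Hoeffding decomposition (O'Donnell, 2014, Section 8.3) is an orthogonal expansion $f=\sum_{K\subseteq[N]}f_K$ with
$$f_\emptyset=\mathbb Ef,\qquad\mathbb E_if=\sum_{K\not\ni i}f_K,\qquad P_sf=\sum_K(1-s)^{|K|}f_K.$$
Define
$$\mathcal E(f)=\sum_K|K|\,\mathbb E\|f_K\|^2=\frac12\sum_{j=1}^N\mathbb E\|f(S)-f(S^j)\|^2. \tag{7}$$
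Then $\mathbb E\|f-\mathbb Ef\|^2\le\mathcal E(f)$, and neither $\mathbb E_i$ nor $P_s$ increases $\mathcal E$.

**Lemma 3.** *For $s\in[0,1]$,*
$$2s\,\mathcal E(P_sf)\le\mathbb E\|f(S)-f(S^{[s]})\|^2\le2s\,\mathcal E(f). \tag{8}$$
*If each $G_i(z;S)$ is square integrable and does not depend on the $i$-th entry of $S$, then*
$$\mathbb E\Big\|\sum_i\big(G_i(z_i;S)-\mathbb E_zG_i(z;S)\big)\Big\|^2\le\sum_i\Big(\mathbb E\|G_i(z;S)\|^2+\mathbb E_z\mathcal E(G_i(z;\cdot))\Big). \tag{9}$$

*Proof.* The middle term of (8) equals $2\sum_K(1-(1-s)^{|K|})\mathbb E\|f_K\|^2$. Both bounds follow from $sm(1-s)^{2m}\le1-(1-s)^m\le sm$ for integers $m\ge0$.

Let $Y_i$ be the $i$-th summand in (9). Since $\mathbb E_iY_i=0$, its component $(Y_i)_K$ vanishes unless $i\in K$. By orthogonality and Cauchy–Schwarz,
$$\mathbb E\Big\|\sum_iY_i\Big\|^2=\sum_K\mathbb E\Big\|\sum_{i\in K}(Y_i)_K\Big\|^2\le\sum_i\mathcal E(Y_i).$$
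Evaluate $\mathcal E(Y_i)$ by the last expression in (7). The term $j=i$ equals $\mathbb E\|Y_i\|^2\le\mathbb E\|G_i(z;S)\|^2$. For $j\ne i$, the difference $Y_i(S)-Y_i(S^j)$ is $G_i(z_i;S)-G_i(z_i;S^j)$ centered in $z_i$. Centering does not increase the second moment, so these terms sum to at most $\mathbb E_z\mathcal E(G_i(z;\cdot))$. ∎

### A.3 Proof of Lemma 2

It suffices to take $w_t=\eta_t/\tau$. Write $S^{[s]}=(y_1,\dots,y_N)$, and let $\chi_i$ indicate that sample $i$ was replaced. The pairs $(z_i,y_i)$ are i.i.d., and $(S,S^{[s]})$ has the same law as $(S^{[s]},S)$. Put $\delta_t=\mathbb E\|A_t(S)-A_t(S^{[s]})\|^2$. By (8) and (3),
$$\delta_t\le s\sum_i\rho_i^2\le sN\varepsilon^2/\beta^2. \tag{10}$$

Fix $t$. Abbreviate $\theta=A_{t-1}(S)$, $\theta'=A_{t-1}(S^{[s]})$ and $\Delta=\theta-\theta'$, and define
$$u_i=\nabla L(z_i;\theta)-\nabla L(z_i;\theta'),\qquad u_i'=\nabla L(y_i;\theta)-\nabla L(y_i;\theta').$$
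By symmetry, $\mathbb E\|u_i\|^2=\mathbb E\|u_i'\|^2$. Let $U_t=\sum_ip_{ti}\mathbb E\|u_i\|^2$.

**Step 1: the drift.** A convex $2\beta$-smooth function $g$ satisfies
$$g(\theta')-g(\theta)+\langle\nabla g(\theta),\Delta\rangle\ge\frac1{4\beta}\|\nabla g(\theta)-\nabla g(\theta')\|^2$$
(Nesterov, 2004, Theorem 2.1.5). Take $g=L(z_i;\cdot)+\frac\kappa2\|\cdot\|^2$. Using $\|u_i+\kappa\Delta\|^2\ge\frac12\|u_i\|^2-\kappa^2\|\Delta\|^2$ and $\kappa\le\beta$, we get
$$\langle\nabla L(z_i;\theta),\Delta\rangle\ge L(z_i;\theta)-L(z_i;\theta')+\frac{\|u_i\|^2}{8\beta}-\kappa\|\Delta\|^2 .$$
Add the same inequality for $y_i$, with $\theta$ and $\theta'$ exchanged:
$$\langle\nabla L(z_i;\theta)-\nabla L(y_i;\theta'),\Delta\rangle\ge-\Gamma_i+\frac{\|u_i\|^2+\|u_i'\|^2}{8\beta}-2\kappa\|\Delta\|^2, \tag{11}$$
where
$$\Gamma_i=[L(y_i;\theta)-L(z_i;\theta)]+[L(z_i;\theta')-L(y_i;\theta')].$$
The two brackets have equal means, and $\chi_i$ is independent of $(S,z_i')$. Hence
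$$\mathbb E\Gamma_i=2s\,\mathbb E[L(z_i';\theta)-L(z_i;\theta)].$$
This difference is unchanged if $L$ is replaced by $\widetilde L(z;\cdot)=L(z;\cdot)-L(D;\cdot)$, whose gradient is $\xi$. Exchanging $z_i$ and $z_i'$ in the second term gives
$$\mathbb E\Gamma_i=2s\,\mathbb E\big[\widetilde L(z_i';A_{t-1}(S))-\widetilde L(z_i';A_{t-1}(S^i))\big]\le2s(R\rho_i+\beta\rho_i^2). \tag{12}$$
The inequality is Taylor's bound at $A_{t-1}(S)$.

**Step 2: gradients on the training batches.** The difference between the two update directions is
$$v=\sum_ip_{ti}\big(\nabla L(z_i;\theta)-\nabla L(y_i;\theta')\big)=\sum_ip_{ti}u_i'+\sum_ip_{ti}\chi_i\big(\xi(z_i;\theta)-\xi(z_i';\theta)\big).$$
Since $\mathbb E(\sum_ip_{ti}\chi_i)^2\le s^2+s/B$, we have
$$\mathbb E\|v\|^2\le2U_t+8R^2(s^2+s/B).$$
Expand $\delta_t=\mathbb E\|\Delta-\eta_tv\|^2$, and use (11), (12) and $2Q\le1/(4\beta)$:
$$\delta_t-\delta_{t-1}\le\eta_t\Big[-\frac{U_t}{4\beta}+4s\sum_ip_{ti}(R\rho_i+\beta\rho_i^2)+4\kappa\delta_{t-1}+8QR^2\Big(s^2+\frac sB\Big)\Big].$$
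Sum over $t$, noting that $\delta_0=0\le\delta_T$, and multiply by $4\beta/\tau$. By (2), (3) and (10),
$$\sum_tw_tU_t\le16s(R\varepsilon+\varepsilon^2)+16\,\frac{s\kappa N}\beta\,\varepsilon^2+32\beta Q\,(sR)^2+32\,\frac{\beta QR}B\,sR .$$
The four terms are at most $32\varepsilon^2$, $16\varepsilon^2$, $4\varepsilon^2$ and $32\varepsilon^2$. Thus
$$\sum_tw_tU_t\le84\varepsilon^2. \tag{13}$$

**Step 3: gradients on a fresh sample.** Fix $i$. Form $(\widetilde S,\widetilde S^{[s]})$ from $(S,S^{[s]})$ by replacing the pair $(z_i,y_i)$ with an independent copy. The new pair of training sets has the original law and is independent of $z_i$. Moreover, both $(S,\widetilde S)$ and $(S^{[s]},\widetilde S^{[s]})$ have the law of $(S,S^i)$. By smoothness and the triangle inequality in $L^2$,
$$\begin{aligned}\|\nabla L(z;\theta)-\nabla L(z;\theta')\|_{L^2}&=\|\nabla L(z_i;A_{t-1}(\widetilde S))-\nabla L(z_i;A_{t-1}(\widetilde S^{[s]}))\|_{L^2}\\&\le\|u_i\|_{L^2}+2\beta\rho_i .\end{aligned}$$
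Centering in $z$ does not increase the left side. Therefore, for every $i$,
$$\mathbb E\|\xi(z;\theta)-\xi(z;\theta')\|^2\le2\mathbb E\|u_i\|^2+8\beta^2\rho_i^2.$$
Multiply by $w_tp_{ti}$ and sum over $t$ and $i$. By (13), (2) and (3), the total is at most $168\varepsilon^2+8\varepsilon^2$. ∎

### A.4 Proof of Theorem 1

The matrices $\Sigma$, $\widehat\Sigma$ and $\Sigma^{\rm vis}$ are positive semidefinite with trace at most $R^2$. We may therefore assume $\varepsilon\le R$. Set
$$s=\min\{\varepsilon/R,\ \beta/(\kappa N)\},$$
omitting the second entry if $\kappa=0$. Lemma 2 applies to this $s$.

**Step 1: smoothing the trajectory features.** Take $\alpha_{ti}=1/N$ to treat $\widehat\Sigma$, and $\alpha_{ti}=p_{ti}$ to treat $\Sigma^{\rm vis}$. In both cases $\sum_i\alpha_{ti}=1$ and $\sum_tw_t\alpha_{ti}\le1/N$. Let $\phi_i(z;S)$ be the $d\times T$ matrix with columns
$$\sqrt{Nw_t\alpha_{ti}}\;\xi(z;A_{t-1}(S)),\qquad t=1,\dots,T.$$
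Holding $z$ fixed, define
$$\psi_i(z;\cdot)=\mathbb E_iP_s\phi_i(z;\cdot),\qquad X_i(z)=\mathbb E_S\phi_i(z;S)=\mathbb E_S\psi_i(z;S).$$
All three features have norm at most $R$ and mean zero in $z$. The feature $\psi_i$ does not depend on the $i$-th entry of $S$. For $f\in\{\phi,\psi\}$, put
$$C_f=\frac1N\sum_i\mathbb E_zJ(f_i(z;S)),\qquad\widehat C_f=\frac1N\sum_iJ(f_i(z_i;S)).$$
Then $C_\phi=\Sigma$. If $\alpha=p$, then also $\widehat C_\phi=\Sigma^{\rm vis}$.

For a family $(Y_i)$, write $[Y_i]=(\frac1N\sum_i\mathbb E\|Y_i\|^2)^{1/2}$. Smoothness and (3) give
$$[\phi_i(z;S)-\phi_i(z;S^i)]\le2\varepsilon,\qquad[\phi_i(z_i;S)-\phi_i(z_i;S^i)]\le2\varepsilon .$$
At a fresh $z$, Jensen's inequality gives $[\phi_i-\mathbb E_i\phi_i]\le2\varepsilon$. Together with Lemma 2, it also gives $[\phi_i-P_s\phi_i]\le14\varepsilon$. Since $\mathbb E_i$ is a contraction, we obtain the first of the bounds
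$$[\phi_i(z;S)-\psi_i(z;S)]\le16\varepsilon,\qquad[\phi_i(z_i;S)-\psi_i(z_i;S)]\le18\varepsilon. \tag{14}$$
The second follows because $\psi_i(z_i;S)=\psi_i(z_i;S^i)$ and $(z_i,S^i)$ has the law of $(z,S)$. Finally, (8) and Lemma 2 yield
$$\frac1N\sum_i\mathbb E_z\mathcal E(\psi_i(z;\cdot))\le\frac{88\varepsilon^2}s\le88\Big(R\varepsilon+\frac{\kappa N\varepsilon^2}\beta\Big). \tag{15}$$

**Step 2: the error for the smoothed features.** Write $F=\widehat C_\psi-C_\psi=W+Z$, where
$$W=\frac1N\sum_i\big(J(X_i(z_i))-\mathbb E_zJ(X_i(z))\big),\qquad Z=\frac1N\sum_i\big(G_i(z_i;S)-\mathbb E_zG_i(z;S)\big),$$
and $G_i=J(\psi_i)-J(X_i)$. To control the trace at the same time, use the Euclidean norm $|Y|^2=\|Y\|_F^2+(\operatorname{Tr}Y)^2$, which satisfies $|Y|^2\le2\|Y\|_1^2$. For matrices $Y,Y'$ of Frobenius norm at most $R$,
$$\|J(Y)-J(Y')\|_1\le2R\|Y-Y'\|_F. \tag{16}$$
By (16), (7) and the variance bound that follows (7), both $\mathbb E|G_i|^2$ and $\mathbb E_z\mathcal E(G_i)$ are at most $8R^2\,\mathbb E_z\mathcal E(\psi_i)$. Thus (9) and (15) give
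$$\mathbb E|Z|\lesssim R\sqrt{R\varepsilon/N}+\nu\le R^2/\sqrt N+\nu. \tag{17}$$
The summands of $W$ are independent and centered, so
$$\mathbb E|W|\lesssim R^2/\sqrt N. \tag{18}$$

For the operator norm, we use the intrinsic matrix Bernstein inequality (Tropp, 2015, Corollary 7.3.2). It states that if $Y_i$ are independent centered symmetric matrices with $\|Y_i\|_{\rm op}\le b$ and $\sum_i\mathbb EY_i^2\preceq V$, then
$$\mathbb E\Big\|\sum_iY_i\Big\|_{\rm op}\lesssim\sqrt{\ell\,\|V\|_{\rm op}}+b\ell,\qquad\ell=\log\big(1+\operatorname{Tr}V/\|V\|_{\rm op}\big).$$
We have $J(X_i)^2\preceq R^2J(X_i)$, and Jensen's inequality gives $\frac1N\sum_i\mathbb E_zJ(X_i)\preceq\mathbb E\Sigma$. So for $W$ we may take $b=R^2/N$ and $V=\frac{R^2}N(\mathbb E\Sigma+\sigma^2J(u))$, with $u$ any unit vector. Then $\|V\|_{\rm op}\asymp R^2\sigma^2/N$ and $\operatorname{Tr}V/\|V\|_{\rm op}\le2r$. Hence
$$\mathbb E\|W\|_{\rm op}\lesssim\sigma R\sqrt{\frac{\log2r}N}+\frac{R^2\log2r}N. \tag{19}$$

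**Step 3: undoing the smoothing.** Let $f,g$ be $d\times T$ matrix-valued functions on a probability space, and let $\gamma^2=\int\|f-g\|_F^2$. Associate with $f$ the operator $\mathbf f:v\mapsto\int fv$ on square-integrable $\mathbb R^T$-valued functions, and define $\mathbf g$ likewise. Then $\int J(f)=\mathbf f\mathbf f^*$, and $\mathbf h=\mathbf f-\mathbf g$ has Hilbert–Schmidt norm $\gamma$. From $\mathbf f\mathbf f^*-\mathbf g\mathbf g^*=\mathbf g\mathbf h^*+\mathbf h\mathbf g^*+\mathbf h\mathbf h^*$ we get
$$\Big\|\int J(f)-\int J(g)\Big\|_F\le2\gamma\,\Big\|\int J(g)\Big\|_{\rm op}^{1/2}+\gamma^2. \tag{20}$$

For fixed $S$, apply (20) with $i$ uniform, $z\sim D$, $f=\psi$ and $g=\phi$. Cauchy–Schwarz and (14) give
$$\mathbb E\|C_\psi-\Sigma\|_F\lesssim\sigma\varepsilon+\varepsilon^2 .$$
In particular, $\mathbb E\|\widehat C_\psi\|_{\rm op}\lesssim\sigma^2+\varepsilon^2+\mathbb E\|F\|_{\rm op}$. Now apply (20) with $i$ uniform, $z=z_i$, $f=\phi$ and $g=\psi$:
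$$\mathbb E\|\widehat C_\phi-\widehat C_\psi\|_F\lesssim\varepsilon\big(\mathbb E\|\widehat C_\psi\|_{\rm op}\big)^{1/2}+\varepsilon^2\lesssim\sigma\varepsilon+\varepsilon^2+\mathbb E\|F\|_{\rm op}.$$
Therefore, when $\|\cdot\|_\star$ is either the Frobenius or the operator norm,
$$\mathbb E\|\widehat C_\phi-\Sigma\|_\star\lesssim\mathbb E\|F\|_\star+\sigma\varepsilon+\varepsilon^2 .$$
With (17)–(19), this proves (4) and (5) for $\widehat C_\phi$.

**Step 4: the trace norm.** By (16) and (14),
$$\mathbb E\|C_\psi-\Sigma\|_1+\mathbb E\|\widehat C_\phi-\widehat C_\psi\|_1\lesssim R\varepsilon .$$
Let $\Pi$ project onto $k$ leading eigenvectors of $\Sigma$, and put $\Pi^\perp=I-\Pi$. Split
$$F=\Pi F+\Pi^\perp F\Pi+\Pi^\perp F\Pi^\perp.$$
The first two terms have rank at most $k$, so each has trace norm at most $\sqrt k\|F\|_F$. Since $\widehat C_\psi$ and $C_\psi$ are positive semidefinite, the third has trace norm at most
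$$\operatorname{Tr}(\Pi^\perp\widehat C_\psi)+\operatorname{Tr}(\Pi^\perp C_\psi)=\operatorname{Tr}F-\operatorname{Tr}(\Pi F)+2\operatorname{Tr}(\Pi^\perp C_\psi).$$
Consequently, for every $S$,
$$\|F\|_1\le3\sqrt k\|F\|_F+|\operatorname{Tr}F|+2\operatorname{tail}_k(\Sigma)+2\|C_\psi-\Sigma\|_1 .$$
With (17) and (18), this proves (6) for $\widehat C_\phi$. The proof for $\Sigma^{\rm vis}$ is complete.

**Step 5: empirical centering.** Let $\alpha_{ti}=1/N$, and put $m=\frac1N\sum_i\phi_i(z_i;S)$. Then $\widehat\Sigma=\widehat C_\phi-J(m)$. By (7), smoothness and (3),
$$\mathcal E(\psi_i(z;\cdot))\le\mathcal E(\phi_i(z;\cdot))\le2\beta^2\sum_j\rho_j^2\le2N\varepsilon^2 .$$
Use (14), and apply (9) with $G_i=\psi_i$, recalling that $\mathbb E_z\psi_i=0$:
$$\mathbb E\|J(m)\|_1=\mathbb E\|m\|_F^2\lesssim\varepsilon^2+\mathbb E\Big\|\frac1N\sum_i\psi_i(z_i;S)\Big\|^2\lesssim\varepsilon^2+\frac{R^2}N .$$
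Each of (4)–(6) absorbs this term. ∎

### A.5 Proof of Theorem 2

**Upper bounds.** If $\lambda>1$, use $\|\widehat\Sigma-\Sigma\|_1\le2R^2$. Otherwise, Lemma 1 allows $\varepsilon=9\lambda R$. Since $\kappa/\beta\le1/(\beta\tau)=1/(\lambda N)$, we have $\nu\le9R^2\sqrt{\lambda/N}$. Now apply (4) and (5).

**Setting for the lower bounds.** Let $\theta=(x,y)\in\mathbb R^n\times\mathbb R$ and $A_0=0$. A sample is $z=(j,\omega)$, where $j$ is uniform on $[n]$ and $\omega$ is an independent uniform sign. Let $\Omega$ be the event that $j_1,\dots,j_N$ are distinct. It is independent of the signs and has probability at least $1-N^2/n$. We let $n\to\infty$ with everything else fixed, and $o(1)$ refers to this limit. Write $e_j$ for the standard basis of $\mathbb R^n$.

**Sampling terms.** Take $L(z;\theta)=\omega(ax_j+by)$ with $a=R/2$ and $b=\sigma/2$. The gradient has mean zero and norm at most $R$. We have $\Sigma_{yy}=b^2$, and the other blocks of $\Sigma$ have Frobenius norm $o(1)$. So the problem belongs to $\mathcal P$ for large $n$.

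On $\Omega$, the block $\widehat\Sigma_{xx}$ is $a^2/N$ times an orthogonal projection of rank $N-1$. With $\bar\omega$ the average sign, we also have
$$\widehat\Sigma_{xy}=\frac{ab}N\sum_i(1-\omega_i\bar\omega)e_{j_i},\qquad\|\widehat\Sigma_{xy}\|=ab\sqrt{\frac{1-\bar\omega^2}N}.$$
Since $\mathbb E\sqrt{1-\bar\omega^2}\ge1-1/N\ge1/2$, it follows that
$$\sup_{\mathcal P}\mathbb E\|\widehat\Sigma-\Sigma\|_F\gtrsim\frac{R^2}{\sqrt N},\qquad\sup_{\mathcal P}\mathbb E\|\widehat\Sigma-\Sigma\|_{\rm op}\gtrsim\frac{\sigma R}{\sqrt N}+\frac{R^2}N. \tag{21}$$

**The term $\Psi$.** If $T=1$, then $\lambda\le1/N$, and (21) suffices. Assume $T\ge2$ and set
$$a=\frac R6,\qquad b=\frac\sigma{600},\qquad\mu=\frac{\bar\lambda}{100},\qquad c=\frac{\mu B}{\eta M}.$$
Thus $b\le a/100$ and $c\le\beta/100$. Let $h$ be the convex function with $h(0)=0$ and $h'(u)=\max\{-a,\min\{cu,a\}\}$. Define
$$L(z;\theta)=-ax_j+b\omega y+h(x_j+\omega y).$$
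This loss is convex and $2c$-smooth. Its gradient is $\big((h'-a)e_j,\ \omega(b+h')\big)$, with $h'$ evaluated at $x_j+\omega y$. The gradient has norm at most $3a$, so the noise is at most $R$.

We first describe the trajectory on $\Omega$. Unseen coordinates of $x$ remain zero. Each of the $M$ visits to sample $i$ adds $\frac\mu M(a-h')$ to $cx_{j_i}$. Hence $|cx_j|\le2\mu a$ for all $j$ at all times.

We claim that $|cy|\le b+2\mu a$ at all times. Whenever this holds,
$$|c(x_j\pm y)|\le b+4\mu a\le a/20\qquad\text{for all }j. \tag{22}$$
So $h'$ is in its linear range, and every sample satisfies
$$\partial_yL(z;\theta)=\omega(b+cx_j)+cy. \tag{23}$$
The next value of $cy$ is then $(1-\eta c)\,cy-\eta c\sum_ip_{ti}\omega_i(b+cx_{j_i})$. Since $\eta c\le1$, it satisfies the same bound. The claim follows by induction.

At most $N$ coordinates of $x$ are nonzero, so (23) gives $\Sigma_{yy}=b^2+o(1)$ uniformly on $\Omega$. Also $\Sigma_{xx}\preceq(4a^2/n)I$, and $\|\Sigma\|_{\rm op}\le R^2$ off $\Omega$. Hence $\mathbb E\|\Sigma\|_{\rm op}\le b^2+o(1)$, and the problem belongs to $\mathcal P$ for large $n$.

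Let $g_{ti}$ be the value of $b+cx_{j_i}$ before step $t$. Let $m_{ti}$ be the number of visits to $i$ before that step, and put $\bar g_{ti}=b+\mu a\,m_{ti}/M$. The number $\bar g_{ti}$ is deterministic, and (22) gives $|g_{ti}-\bar g_{ti}|\le\mu a/20$. By (23),
$$\widehat\Sigma_{yy}=\frac1{TN}\sum_{t,i}g_{ti}^2-\frac1T\sum_t\Big(\frac1N\sum_i\omega_ig_{ti}\Big)^2 .$$
The average of $m_{ti}/M$ over $t$ and $i$ is $(T-1)/(2T)\ge1/4$. By Jensen's inequality, the first term is therefore at least $(b+\mu a/5)^2$. For the second term, independence of the signs gives
$$\mathbb E\Big[\Big(\frac1N\sum_i\omega_ig_{ti}\Big)^2\,\Big|\,\Omega\Big]\le\frac{2(b+\mu a)^2}N+2\Big(\frac{\mu a}{20}\Big)^2 .$$
Consequently,
$$\mathbb E[\widehat\Sigma_{yy}-\Sigma_{yy}\mid\Omega]\ge\frac25\,\mu ab+\frac7{200}\,\mu^2a^2-\frac{R^2}N-o(1).$$
Letting $n\to\infty$ gives $\Psi\lesssim\sup_{\mathcal P}\mathbb E\|\widehat\Sigma-\Sigma\|_{\rm op}+R^2/N$. By (21), the last term can be dropped. The Frobenius norm dominates the operator norm, so both lower bounds follow. ∎

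### A.6 Proof of Proposition 1

Let $q$ be a large prime and $N=q^4$. A sample $z=(f,\omega,u)$ has three independent uniform parts: a polynomial $f$ of degree at most $8$ over $\mathbb F_q$, a sign $\omega$, and signs $(u_c)$ indexed by $c\in\mathbb F_q^2$. Write $c\in f$ if $c$ lies on the graph of $f$. Define
$$\pi_c(f;S)=\prod_{j:\ f_j\ne f,\ c\in f_j}\omega_j,\qquad\phi(z;S)=\Big(\sum_{c\in f}u_ce_c,\ \ \frac\omega{\sqrt q}\sum_{c\in f}\pi_c(f;S)\,u_ce_c\Big).$$
Then $\mathbb E_z\phi=0$, $\|\phi\|^2=q+1$, and $\mathbb E_zJ(\phi)=\operatorname{diag}(I/q,\ I/q^2)$. Take $R^2=q+1$ and $\sigma^2=1/q$, so that $r\asymp q^2$.

Distinct graphs share at most $8$ points. One replacement in $S$ therefore changes at most $16$ of the signs $\pi_c(f;S)$ with $c\in f$. We may take $\varepsilon=8/\sqrt q$, which gives
$$R^2/\sqrt N+\sigma\varepsilon+\varepsilon^2\lesssim1/q .$$

There are $q^9$ polynomials, so $f_1,\dots,f_N$ are distinct with probability at least $1/2$. On that event, $\omega_i\pi_c(f_i;S)=\prod_{j:\,c\in f_j}\omega_j$ takes the same value for all $i$ with $c\in f_i$. Let $n_c$ count these $i$, so that $\sum_cn_c=Nq$.

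In the off-diagonal block of $\frac1N\sum_iJ(\phi(z_i;S))$, the $(c,c)$ entry has absolute value $n_c/(N\sqrt q)$. By Cauchy–Schwarz over the $q^2$ values of $c$, this block has Frobenius norm at least $q^{-1/2}$. The corresponding population block is zero. Since $q^{-1/2}\asymp r^{1/4}/q$, the proposition follows. ∎
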